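# A topological limit on quantum neural networks based on swap test

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantum neural network of Zhao *et al.*, a neuron takes the inner product of the previous layer with a product state and turns it into a qubit through an activation $f$. We ask which labelings $f(a(x))$ a network with one output qubit can approximate, where $a$ is a continuous function from a compact set of states to the unit disk. Let $M$ be the maximum of $|a|$, and let $\rho$ be the level of $|a|$ above which the phase of $a$ can be chosen continuously. We prove that every network with a hidden layer, of any depth and width, obeys $\rho\le 1/2$ and $M^2+2\rho^2\le1$, and that both bounds are attained. Consequently, on the set of all input states, no such network approximates even a single neuron: the trace distance exceeds $1/4$ on some input. For targets with $M\ge2/\sqrt5$, the second inequality is also sufficient for uniform approximation, and depth six is enough. In mean square loss, depth five approximates every target. With entangled weights the bound $M^2+\rho^2\le1$ still holds. An obstruction also remains for every continuous activation that sends distinct numbers to physically distinct states. One hidden neuron with a suitable activation outside this class removes it.

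## I. INTRODUCTION

Universal approximation is one of the theoretical bases of artificial neural networks. A sufficiently wide sigmoidal network approximates every continuous function on a compact set [1,2]. The activations with this property have also been characterized for complex-valued networks [3]. Topological obstructions are known for networks that are too narrow [4], and these disappear when the layers are widened.

Several quantum neural networks use the inner product of two states as their linear operation. Ref. [5] estimates it by phase estimation inside a multilayer perceptron. Ref. [6] combines swap tests with a classical output layer. Ref. [7] shows that this combination cannot represent parity in more than two dimensions, because its activation is quadratic, and proposes product layers as a remedy. For a different family, single-qubit circuits that upload the data repeatedly, both approximation theorems and limitations are discussed in Ref. [8].

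Zhao, Zhang, Shao, Wu, Guo and Guo [9] defined a network whose inputs, weights and outputs are all quantum states. Its purpose is to simulate an unknown map from states to labels. They gave circuits for it, bounded the error of these circuits, and trained it on a checkerboard problem. They proposed entangled weights and more general activations as ways to extend it. Their activation is not a polynomial, and each neuron already multiplies its inputs, so one might expect the model to be universal. To our knowledge, no approximation theorem has been published for it.

We show that the model has a limit which neither width nor depth removes, and we locate this limit exactly for a large class of targets. The limit concerns the winding of the inner product that enters the output neuron. A single neuron can make this number run around the unit circle. After one or more hidden layers, it can wind around zero only by passing within distance $1/2$ of zero. If its modulus reaches one at any input, it cannot wind at all. Entangled weights weaken the first restriction and leave the second in place.

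Winding numbers have been used before to rule out quantum circuits that control an unknown unitary [10]. That argument rests on homogeneity in the oracle, whereas ours rests on the range of the activation and the tensor structure of a layer. The invariant that we use measures the distance from a function to the exponentials. It is a commutative relative of Rørdam's formula for the distance to the invertible elements of a C\*-algebra [11], and we prove the properties that we need.

Section II recalls the network and defines the invariant. Section III states the obstruction, which is proved in Appendix A. Section IV constructs approximating networks, with details in Appendix B. Section V treats entangled weights and other activations, with proofs in Appendix C. Section VI returns to the checkerboard, and Section VII concludes.

**Notation.** We write $\mathbb D$ for the closed unit disk and $t_+=\max\{t,0\}$. A state is a unit vector, phase included, since the circuits of Ref. [9] use controlled state preparation. Throughout, $X$ is a nonempty compact set of $n$-qubit states, which may be entangled. We denote by $C(X)$ the continuous complex functions on $X$, and by $\|a\|$ the maximum of $|a|$. A function *has a logarithm* on a set if it equals $e^g$ there with $g$ continuous. A continuous function without zeros on a star-shaped set always has one.

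## II. THE NETWORK AND THE VORTEX RADIUS

Write $b\in\mathbb D$ as $b=\sin\lambda+i\sin\varphi$ with $\lambda,\varphi\in[-\pi/2,\pi/2]$. In these coordinates $\mathbb D$ is the square $|\lambda|+|\varphi|\le\pi/2$. The activation of Ref. [9] is

$$
|f(b)\rangle=R_Z(\varphi)R_Y(\lambda)|+\rangle=\sqrt{\tfrac{1-\sin\lambda}{2}}\,e^{-i\varphi/2}|0\rangle+\sqrt{\tfrac{1+\sin\lambda}{2}}\,e^{i\varphi/2}|1\rangle. \tag{1}
$$

Its Bloch vector is

$$
\mathbf s(b)=(\cos\lambda\cos\varphi,\ \cos\lambda\sin\varphi,\ -\sin\lambda). \tag{2}
$$

The map $\mathbf s$ is injective on $\mathbb D$, and its first component is nonnegative. From Eq. (1),

$$
\langle f(b)|f(b')\rangle=\cos\tfrac{\lambda-\lambda'}2\cos\tfrac{\varphi-\varphi'}2-i\sin\tfrac{\lambda+\lambda'}2\sin\tfrac{\varphi-\varphi'}2 . \tag{3}
$$

**Definition 1.** A *network of depth $K$* has widths $p_1,\dots,p_K$ with $p_K=1$, and product states $|w_j^{(k)}\rangle$ as weights. Its layers are

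$$
|z^{(0)}\rangle=|x\rangle,\qquad |z^{(k)}\rangle=\bigotimes_{j=1}^{p_k}\big|f\big(\langle z^{(k-1)}|w_j^{(k)}\rangle\big)\big\rangle .
$$

We call $x\mapsto\langle z^{(k-1)}|w_j^{(k)}\rangle$ the *overlap function* of the corresponding neuron. Let $\mathcal N_K\subset C(X)$ be the set of overlap functions of the output neuron, over all widths and weights.

This is the ideal network that the circuits of Ref. [9] approximate. It has a hidden layer when $K\ge2$.

A label outside the range of $f$ cannot be produced, so we consider only labels $|f(a(x))\rangle$. A *target* is a continuous function $a:X\to\mathbb D$. Since $\mathbf s$ is a homeomorphism onto its image, uniform approximation of the labels, in norm or in trace distance, is equivalent to uniform approximation of $a$.

**Definition 2.** The *vortex radius* of a continuous complex function $a$ on a compact set is

$$
\rho(a)=\inf\{r>0:\ a\text{ has a logarithm on }\{|a|\ge r\}\}.
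$$

Thus $0\le\rho(a)\le\|a\|$. Real functions and exponentials have vortex radius zero.

**Lemma 1.** Let $a,a':X\to\mathbb D$ and $h:\mathbb D\to\mathbb D$ be continuous.

1. $|\rho(a)-\rho(a')|\le\|a-a'\|$.
2. $\rho(aa')\le\max\{\rho(a),\rho(a')\}$ and $\rho(h\circ a)\le\rho(h)$.
3. If $r>\rho(a)$, there is a continuous $\theta:X\to\mathbb R$ such that $ae^{-i\theta}=|a|$ on $\{|a|\ge r\}$.
4. If $|a|\ge r>0$ on a closed curve in $X$, and $a$ has nonzero winding number along it, then $\rho(a)\ge r$.

## III. THE OBSTRUCTION

**Theorem 1.** Let $K\ge2$. Every $a\in\mathcal N_K$, and every uniform limit of such functions of any depths $K\ge 2$, satisfies

$$
\rho(a)\le\frac12,\qquad \|a\|^2+2\rho(a)^2\le1. \tag{4}
$$

If $X$ is the set of all $n$-qubit states, then for every $\rho_0\in(0,1/2]$ some network with a single hidden neuron has $\rho(a)=\rho_0$ and $\|a\|^2+2\rho(a)^2=1$.

The reason is geometric. The function $a$ is a product of factors $\langle f(b_j(x))|v_j\rangle$, and if the product winds then some factor winds. That factor can wind only if the state orthogonal to $|v_j\rangle$ lies well inside the range of $f$ on the Bloch sphere. In that case $|v_j\rangle$ is far from the whole range. The factor, and hence the product, is then bounded away from modulus one at *every* input.

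**Corollary 1.** Suppose that a target satisfies $a(x_t)=e^{it}$ along a closed curve $x_t$ in $X$, where $0\le t\le2\pi$. For every network of depth $K\ge2$, there is a $t$ at which the trace distance between the output and the label is at least

$$
\sin(\pi/12)>0.258 .
$$

This applies in particular to a single neuron $a(x)=\langle x|w\rangle$ when $X$ contains the curve $|x_t\rangle=e^{-it}|w\rangle$. For inputs drawn uniformly from that curve, the mean square loss obeys

$$
\frac1{2\pi}\int_0^{2\pi}\big\||z^{(K)}(x_t)\rangle-|f(e^{it})\rangle\big\|^2\,dt\ \ge\ \frac1{384\pi\,p_1\cdots p_{K-1}} . \tag{5}
$$

So the labels produced by one neuron cannot be reproduced by any network with a hidden layer. Section VI gives a curve of physically distinct inputs on which the same trace distance bound holds.

## IV. CONSTRUCTION OF APPROXIMATING NETWORKS

We now show that the second inequality of Eq. (4) is the only obstruction when the vortex radius is at most $1/\sqrt{10}$. For a target $a$, put

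$$
\delta(a)=\min\big\{d\ge0:\ (\|a\|-d)_+^2+2(\rho(a)-d)_+^2\le1\big\}.
$$

**Theorem 2.** Let $a:X\to\mathbb D$ be continuous.

1. If $\rho(a)=0$, then $a$ lies in the uniform closure of $\mathcal N_K$ for every $K\ge5$.
2. If $\rho(a)\le1/\sqrt{10}$ and $\|a\|^2+2\rho(a)^2\le1$, then $a$ lies in the uniform closure of $\mathcal N_K$ for every $K\ge6$.
3. For every $K\ge2$ we have $\inf_{a'\in\mathcal N_K}\|a-a'\|\ge\delta(a)$. Equality holds if $K\ge6$ and $\rho(a)-\delta(a)\le1/\sqrt{10}$.

The construction has to work without biases or zero weights, since every neuron sees the whole previous layer. It proceeds as follows.

**Step 1.** The second layer contains a neuron whose overlap function is exactly real. Two copies of it, with suitable weights, contribute the constant factor $1/2$. Many copies make the third layer carry arbitrarily small signals.

**Step 2.** Products of affine functions of these signals give, in the fourth layer, a small multiple of any prescribed exponential.

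**Step 3.** Many copies of one small signal give, in the fifth layer, any exponential of modulus at most one.

**Step 4.** The sixth layer multiplies such an exponential by one factor that carries all the winding.

**Corollary 2.** For a target with $\|a\|\ge2/\sqrt5$, the following are equivalent.

1. It is a uniform limit of networks with hidden layers.
2. It is a uniform limit of networks of depth six.
3. $\|a\|^2+2\rho(a)^2\le1$.

Since $|f(-1)\rangle=|0\rangle$ and $|f(1)\rangle=|1\rangle$, this covers every target that assigns the label $|0\rangle$ or $|1\rangle$ to some input. Such a target is approximable exactly when $\rho(a)=0$.

**Corollary 3.**

1. Networks with hidden layers approximate every target on $X$ uniformly if and only if every continuous map from a closed subset of $X$ to the unit circle has a logarithm.
2. For every Borel probability measure on $X$ and every measurable $a:X\to\mathbb D$, the infimum of the mean square loss over networks of depth five is zero.

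A small training loss is therefore always attainable on a finite data set with labels in the range of $f$. For the targets of Corollary 1, the worst-case error stays above $1/4$ however small the loss becomes.

## V. ENTANGLED WEIGHTS AND OTHER ACTIVATIONS

We turn to two of the extensions proposed in Ref. [9]. Let $F$ be any continuous map from $\mathbb D$ to the unit vectors of $\mathbb C^m$. Define

$$
\mu(F)=\max\big(\{0\}\cup\{t>0:\ \langle F(b)|F(b')\rangle=-t\text{ for some }b,b'\in\mathbb D\}\big).
$$

By compactness, $\mu(F)=1$ only if the range of $F$ contains a vector together with its negative. In particular $\mu(F)<1$ whenever distinct numbers are sent to physically distinct states. The real part of Eq. (3) is nonnegative, so $\mu(f)=0$.

**Theorem 3.** Let $b_1,\dots,b_p:X\to\mathbb D$ be any continuous functions, and let $|w\rangle\in(\mathbb C^m)^{\otimes p}$ be any state, possibly entangled. Put $a(x)=\langle F(b_1(x)),\dots,F(b_p(x))|w\rangle$. Then, with $\rho=\rho(a)$ and $M=\|a\|$,

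$$
\rho M-\sqrt{(1-\rho^2)(1-M^2)}\le\mu(F),\qquad \rho\le\sqrt{\frac{1+\mu(F)}2}. \tag{6}
$$

For $F=f$ this gives $M^2+\rho^2\le1$ and $\rho\le1/\sqrt2$.

The theorem assumes only continuity of the earlier layers, so all their weights may be entangled too. If $\mu(F)<1$, then by Lemma 1 the overlap function $a$ stays at distance at least $1-\sqrt{(1+\mu(F))/2}$ from every target of Corollary 1.

**Example.** Entanglement does give a gain. Let $X$ be the set of all states. Take three copies of one neuron as the hidden layer, and take the output weight

$$
\tfrac1{\sqrt3}\big(|{-}{+}{+}\rangle+|{+}{-}{+}\rangle+|{+}{+}{-}\rangle\big).
$$

Then $\rho(a)\ge3\sqrt3/8>0.649$, as shown in Appendix C. No network with product weights and a hidden layer can approximate this function.

By Theorem 3, an activation that removes the obstruction must take two opposite values. One neuron of this kind is enough. Put

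$$
\psi(b)=\frac{2b-1}{\max\{1,|2b-1|\}},\qquad |F_0(b)\rangle=\overline{\psi(b)}\,|0\rangle+\sqrt{1-|\psi(b)|^2}\,|1\rangle .
$$

**Theorem 4.** Consider networks of depth six with product weights, whose last hidden layer is one neuron with activation $F_0$, and whose other neurons have activation $f$. They approximate every target uniformly on every compact $X$.

## VI. THE CHECKERBOARD

The experiment of Ref. [9] uses the inputs $R_Y(\theta_1)|0\rangle\otimes R_Y(\theta_2)|0\rangle$. Let $X$ be the set of these states for $0\le\theta_1,\theta_2\le2\pi$. The labels are $|0\rangle$ and $|1\rangle$, which correspond to the real values $a=\mp1$. Real targets have no winding, so the experiment cannot detect the obstruction. By Corollary 3, the loss of about $0.23$ reported there can be brought arbitrarily close to zero at depth five.

The same inputs also carry smooth labelings that no network with a hidden layer can approximate uniformly. The states with

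$$
(\theta_1,\theta_2)=(\pi+\cos t,\ \pi+\sin t),\qquad 0\le t<2\pi,
$$

are real, unentangled and physically distinct. Take any target that equals $e^{it}$ on them. By Corollary 1, every such network misses the label by more than $1/4$ in trace distance somewhere on this curve.

## VII. CONCLUSIONS

Hidden layers impose a sharp constraint on the swap-test network, at all widths and depths. For targets of maximum modulus at least $2/\sqrt5$, this constraint decides uniform approximability completely. Entangled weights do not restore uniform universality, and neither does any continuous activation that keeps distinct numbers physically distinct. A single suitably modified neuron does.

Three questions remain open. We have not decided approximability for targets that satisfy Eq. (4) with $1/\sqrt{10}<\rho\le1/2$. We have not optimized the depths five and six, and we give no upper bound on the widths. Finally, with entangled weights and the activation $f$, the supremum of the vortex radius lies between $3\sqrt3/8$ and $1/\sqrt2$, and we do not know its value.

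## APPENDIX A: THE PROOF OF THEOREM 1

*Proof of Lemma 1.* (1) Let $d=\|a-a'\|$ and $r>\rho(a')$. On $\{|a|\ge r+d\}$ we have $|a'|\ge r$ and $|a'/a-1|<1$. Both $a'$ and $a'/a$ have logarithms there, so $a$ has one. Hence $\rho(a)\le\rho(a')+d$, and the claim follows by symmetry.

(2) The set $\{|aa'|\ge r\}$ lies in both $\{|a|\ge r\}$ and $\{|a'|\ge r\}$, and logarithms add. A logarithm of $h$ composes with $a$.

(3) Extend the imaginary part of a logarithm to $X$ by the Tietze theorem.

(4) A function with a logarithm on a closed curve has winding number zero along it. ∎

For a qubit state $|v\rangle$, define $h_v(b)=\langle f(b)|v\rangle$ on $\mathbb D$.

**Lemma 2.**

1. For every $|v\rangle$ we have $\rho(h_v)\le1/2$ and $\|h_v\|^2+2\rho(h_v)^2\le1$.
2. Let $0<\rho_0\le1/2$, $M_0=\sqrt{1-2\rho_0^2}$ and $L=\{t\in\mathbb C:|t|\le\rho_0\}\cup[0,M_0]$. There are a state $|v\rangle$ and continuous maps $\beta:L\to\mathbb D$ and $\chi:L\to\mathbb R$ with
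$$
h_v(\beta(t))=e^{-i\chi(t)}\,t. \tag{A1}
$$
Moreover $\operatorname{Re}\beta=0$ on $[0,M_0]$. If $\rho_0\le1/\sqrt{10}$, then $\beta(t)\ne0$ for $|t|<\rho_0$.

*Proof.* (1) If $h_v$ has no zero, then $\rho(h_v)=0$ and the claim holds. Otherwise it has exactly one zero $b_0$, because $\mathbf s$ is injective. Let $(\lambda_0,\varphi_0)$ be its coordinates. Since $|v\rangle$ is orthogonal to $|f(b_0)\rangle$,

$$
|h_v(b)|^2=\frac{1-\mathbf s(b)\cdot\mathbf s(b_0)}2=\sin^2\tfrac{\lambda-\lambda_0}2+\cos\lambda\cos\lambda_0\sin^2\tfrac{\varphi-\varphi_0}2. \tag{A2}
$$

The argument below uses only this formula, so by reflection we may assume $\lambda_0,\varphi_0\ge0$. Put $\Delta=\pi/2-\lambda_0-\varphi_0\in[0,\pi/2]$.

Cut the square along the segment $(\lambda_0+\tau,\varphi_0+\tau)$, $0\le\tau\le\Delta/2$. This segment starts at the zero and ends where its ray leaves the square. For small $\epsilon>0$, the point $(\lambda_0-\epsilon,\varphi_0-\epsilon)$ lies in the square, and the square with the segment removed is star-shaped about it. Hence $h_v$ has a logarithm off the segment. On the segment, Eq. (A2) gives

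$$
|h_v|^2\le\sin^2\tfrac\tau2\,(1+\cos\tau)=\tfrac12\sin^2\tau\le\tfrac12\sin^2\tfrac\Delta2 .
$$

Therefore

$$
2\rho(h_v)^2\le\sin^2\tfrac\Delta2\le\tfrac12 . \tag{A3}
$$

The first component of $\mathbf s(b_0)$ is $\cos\lambda_0\cos\varphi_0\ge\cos(\lambda_0+\varphi_0)=\sin\Delta$. The first component of $\mathbf s(b)$ is nonnegative. It follows that $\mathbf s(b)\cdot\mathbf s(b_0)\ge-\cos\Delta$, and Eq. (A2) gives $\|h_v\|^2\le\cos^2(\Delta/2)$. Adding this to Eq. (A3) proves (1).

(2) Choose $\varphi_0\in[0,\pi/2)$ with $\sin\varphi_0=1-4\rho_0^2$, so that $M_0^2=(1+\sin\varphi_0)/2$. Put $b_0=i\sin\varphi_0$ and

$$
|v\rangle=\tfrac i{\sqrt2}\big(e^{-i\varphi_0/2}|0\rangle-e^{i\varphi_0/2}|1\rangle\big),\qquad |y_t\rangle=\sqrt{1-|t|^2}\,|f(b_0)\rangle+\bar t\,|v\rangle .
$$

Here $|v\rangle$ is orthogonal to $|f(b_0)\rangle$. We claim that the Bloch vector of $|y_t\rangle$ lies in $\mathbf s(\mathbb D)$ for every $t\in L$.

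On the boundary of $\mathbb D$ we have $\cos\lambda=\sin|\varphi|$, so

$$
\mathbf s(b)\cdot\mathbf s(b_0)\le\sin|\varphi|\cos(|\varphi|-\varphi_0)=\frac{\sin(2|\varphi|-\varphi_0)+\sin\varphi_0}2\le1-2\rho_0^2 .
$$

Consider the open spherical cap $\{\mathbf s':\mathbf s'\cdot\mathbf s(b_0)>1-2\rho_0^2\}$. It is connected, contains $\mathbf s(b_0)$, and misses the image of the boundary of $\mathbb D$. The interior of $\mathbb D$ has an open image and $\mathbf s(\mathbb D)$ is closed. So the cap and its closure lie in $\mathbf s(\mathbb D)$. The Bloch vector of $|y_t\rangle$ has inner product $1-2|t|^2$ with $\mathbf s(b_0)$, which proves the claim for $|t|\le\rho_0$.

For $t=\sin\sigma\in[0,M_0]$ we have $0\le\sigma\le\pi/4+\varphi_0/2$. Direct substitution gives $|y_t\rangle=|f(i\sin(\varphi_0-2\sigma))\rangle$, which proves the rest of the claim.

Let $\beta(t)$ be the point of $\mathbb D$ whose Bloch vector is that of $|y_t\rangle$. It is continuous, and it is imaginary on $[0,M_0]$. Since $L$ is star-shaped, $|f(\beta(t))\rangle=e^{i\chi(t)}|y_t\rangle$ for a continuous real $\chi$. This gives Eq. (A1).

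Finally, if $\rho_0^2\le1/10$, then $\sin\varphi_0\ge3/5$, and

$$
|h_v(0)|^2=\frac{1-\cos\varphi_0}2\ge\frac1{10}\ge\rho_0^2 .
$$

By Eq. (A1), $\beta(t)\neq0$ for $|t|<\rho_0$. ∎

*Proof of Theorem 1.* The output weight is a product state, so $a=\prod_j h_{v_j}\circ b_j$, where the $b_j$ are the overlap functions of the last hidden layer. Choose $j$ with $\rho(h_{v_j})$ largest. Lemma 1(2) gives $\rho(a)\le\rho(h_{v_j})$. Every factor has modulus at most one, so $\|a\|\le\|h_{v_j}\|$. Lemma 2(1) now gives Eq. (4), and Lemma 1(1) extends it to uniform limits.

For sharpness, take $a(x)=h_v(\langle x|w\rangle)$ with $|v\rangle$ from Lemma 2(2). Fix a state $|w^\perp\rangle$ orthogonal to $|w\rangle$. The continuous family

$$
|x(b)\rangle=\bar b\,|w\rangle+\sqrt{1-|b|^2}\,|w^\perp\rangle \tag{A4}
$$

satisfies $\langle x(b)|w\rangle=b$. Along the curve $x(\beta(\rho_0e^{it}))$, the function $a$ has modulus $\rho_0$ and winds once. At $x(\beta(M_0))$ it has modulus $M_0$. Thus $\rho(a)\ge\rho_0$ and $\|a\|\ge M_0$, and Eq. (4) forces equality in both. ∎

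*Proof of Corollary 1.* Let $a'$ be the overlap function of the output neuron. The first Bloch component of the label is $|\cos t\sin t|\le1/2$.

Suppose first that $|a'(x_t)|\le1/2$ for some $t$. The first Bloch component of the output is then at least $\sqrt{1-|a'(x_t)|^2}\ge\sqrt3/2$. So the two Bloch vectors make an angle of at least $\pi/3-\pi/6=\pi/6$.

Otherwise $a'$ has winding number zero along the curve, by Theorem 1 and Lemma 1(4). Then $a'(x_t)e^{-it}$ winds, so it is a negative real number for some $t$. At that $t$, the second and third components contribute nonpositive terms to the inner product of the Bloch vectors. The inner product is therefore at most $1/2$, and the angle is at least $\pi/3$.

The trace distance of two pure qubit states is the sine of half this angle, which proves the first claim.

For Eq. (5), use the geodesic distance $D(x,y)=\arccos\operatorname{Re}\langle x|y\rangle$. A neuron with weight $w'$ has $\lambda=\pi/2-D(x,w')$ and $\varphi=\pi/2-D(x,-iw')$. By Eq. (1), its output moves by at most half the sum of the changes in $\lambda$ and $\varphi$. So each neuron is $1$-Lipschitz for $D$, and by the triangle inequality layer $k$ is $p_k$-Lipschitz.

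Put $\Lambda=p_1\cdots p_{K-1}$. The norm of the error is a $2\Lambda$-Lipschitz periodic function of $t$. It exceeds $1/4$ somewhere, because the norm dominates the trace distance. The loss is thus at least

$$
\frac1\pi\int_0^{1/(8\Lambda)}\Big(\frac14-2\Lambda\tau\Big)^2d\tau=\frac1{384\pi\Lambda}.\qquad∎
$$

## APPENDIX B: THE DETAILS OF THEOREM 2

Fix layers $1,\dots,k-1$. We call the set of functions $\langle z^{(k-1)}(x)|w\rangle$, with $|w\rangle$ ranging over product states, a *level-$k$ family*. Layer $k$ may consist of any finite list of its members, with repetitions. Each family is closed under multiplication by constant phases, and $\mathcal N_k$ is the union of the level-$k$ families.

An *$\eta$-signal* of $g\in C(X)$ is a function $c\,e^{g+\zeta}$, where $0<c\le\eta$ is a constant, $\zeta\in C(X)$ and $\|\zeta\|\le\eta$.

Put $P(b)=\langle f(b)|+\rangle$ and $Q(b)=\langle f(b)|-\rangle$. From Eqs. (1) and (2),

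$$
|Q|^2\le\tfrac12\le|P|^2,\qquad P(b)=1+O(|b|^2),\qquad Q(b)=-\tfrac12\bar b\,\big(1+O(|b|^2)\big). \tag{B1}
$$

For $|b|<1$, we also put

$$
\xi(b)=\frac{\langle f(b)|1\rangle}{\langle f(b)|0\rangle}=\exp\big(\operatorname{artanh}\operatorname{Re}b-i\arcsin\operatorname{Im}b\big).
$$

**Lemma 3.** Let $0<\kappa<1$. The polynomials in the functions $b\mapsto\xi(e^{i\theta}b)$, $\theta\in\mathbb R$, are dense in the continuous functions on $\{|b|\le\kappa\}$.

*Proof.* Let $\mathcal A$ be the closure of these polynomials. It is a rotation-invariant algebra containing the constants. The values of $\xi$ form a compact subset of the open right half-plane. Expanding the logarithm about a large positive number shows that $\ell=\log\xi\in\mathcal A$. Hence $\mathcal A$ contains

$$
\ell_\pm(b)=\frac1{2\pi}\int_0^{2\pi}\ell(e^{i\theta}b)\,e^{\mp i\theta}\,d\theta .
$$

For $b=te^{i\sigma}$, the cross terms vanish by parity, and $\ell_\pm(b)=e^{\pm i\sigma}R_\pm(t)$ with

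$$
R_\pm(t)=\frac1{2\pi}\int_0^{2\pi}\big[\operatorname{artanh}(t\cos\theta)\mp\arcsin(t\cos\theta)\big]\cos\theta\,d\theta .
$$

Both functions $\operatorname{artanh}\mp\arcsin$ are odd and strictly increasing. So $R_\pm$ are strictly increasing, with $R_\pm(0)=0$.

The product $\ell_+\ell_-$ is therefore a strictly increasing real function of $|b|$. By the Weierstrass theorem, $\mathcal A$ contains every continuous function of $|b|$. Multiplying $\ell_\pm$ by $|b|/R_\pm(|b|)$, cut off near zero, approximates $b$ and $\bar b$ uniformly. The Stone–Weierstrass theorem completes the proof. ∎

**Lemma 4.** For any $g_1,\dots,g_N\in C(X)$ and $\eta>0$, some level-4 family contains an $\eta$-signal of every $g_i$.

*Proof.* **The first layer.** Let $a_j(x)=\langle x|j\rangle$, where $|j\rangle$ runs over the computational basis, indexed by $j=1,\dots,2^n$. Let the first layer contain two copies of each $|f(a_j)\rangle$. The level-2 family contains

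$$
b_*=\prod_j\langle f(a_j)|0\rangle\langle f(a_j)|1\rangle,\qquad b_0=\prod_jP(a_j)^2,\qquad b_j=b_0\,\frac{Q(a_j)}{P(a_j)} .
$$

The function $b_*$ is real, because $\langle f(b)|0\rangle\langle f(b)|1\rangle=\frac12\cos\lambda$.

The ratio $Q(b)/P(b)$ determines $\mathbf s(b)$, and hence $b$. Since $b_0$ has no zeros, the functions $b_0,b_1,\dots,b_{2^n}$ separate the points of $X$. Their moduli are less than one. For $b_j$ with $j\ge1$ this follows from Eq. (B1). For $b_0$ it holds because $|P(b)|=1$ only at $b=0$, and some $a_j(x)$ is nonzero. By compactness all the moduli are at most some $\kappa<1$.

By the Stone–Weierstrass theorem and Lemma 3, each $\bar g_i$ is within $\eta/4$ of a polynomial in $\xi(y_1),\dots,\xi(y_m)$. Here $y_1,\dots,y_m$ are finitely many functions of the form $e^{i\theta}b_j$, and they belong to the level-2 family.

**The second layer.** Let it contain two copies of each $|f(y_l)\rangle$ and $2J$ copies of $|f(b_*)\rangle$. The integer $J$ will be chosen last. Since $|f(b_*)\rangle$ is a real unit vector, a pair of copies with the weights $(|0\rangle\pm i|1\rangle)/\sqrt2$ contributes exactly $1/2$. So the level-3 family contains $c\gamma$, with $c=2^{-J}$, for every $\gamma$ in

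$$
\Gamma=\Big\{\prod_{l=1}^m\langle f(y_l)|v_l\rangle\langle f(y_l)|v_l'\rangle:\ v_l,v_l'\text{ qubit states}\Big\}.
$$

The set $\Gamma$ does not depend on $J$.

It contains the strictly positive function $\Pi=\prod_l\langle f(y_l)|0\rangle\langle f(y_l)|1\rangle$, and also each $\Pi\,\xi(y_l)$. Since $1/\Pi$ is a uniform limit of polynomials in $\Pi$, each $\bar g_i$ is within $\eta/2$ of a polynomial in members of $\Gamma$.

We next use a standard fact from the theory of ridge functions [12]: a homogeneous form of degree $d$ is a linear combination of $d$-th powers of linear forms. Apply it separately to each of the $2m$ qubits. It shows that a product of $d$ members of $\Gamma$ is a linear combination of functions $\gamma^d$ with $\gamma\in\Gamma$. After conjugation, we obtain a finite nonempty set $\Gamma_0\subset\Gamma$ and one-variable polynomials $q_{i\gamma}$ with

$$
\Big\|g_i-\sum_{\gamma\in\Gamma_0}q_{i\gamma}(\bar\gamma)\Big\|\le\eta/2 .
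$$

Choose Taylor polynomials $T_{i\gamma}$ of $\exp q_{i\gamma}$ such that $T_{i\gamma}=\exp(q_{i\gamma}+\zeta_{i\gamma})$ on $\mathbb D$, with $\zeta_{i\gamma}$ continuous and $|\zeta_{i\gamma}|\le\eta/(4|\Gamma_0|)$. Factor them as

$$
T_{i\gamma}(t)=T_{i\gamma}(0)\prod_{l=1}^d(1+\omega_{i\gamma l}\,t),
$$

where some $\omega_{i\gamma l}$ may be zero so that $d$ is the same for all of them. No factor vanishes on $\mathbb D$.

**The third layer.** Let it contain $d+1$ copies of $|f(c\gamma)\rangle$ for each $\gamma\in\Gamma_0$. We define the $i$-th weight of the fourth layer on these copies.

On copy $l\le d$, use the normalization of $|+\rangle-(2\omega_{i\gamma l}/c)|-\rangle$. By Eq. (B1), this contributes a constant in $(0,1]$ times $1+\omega_{i\gamma l}\bar\gamma+O(c^2)$. On the last copy, use $\sqrt c\,|+\rangle+\sqrt{1-c}\,|-\rangle$, which contributes $\sqrt c\,(1+O(\sqrt c))$.

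The overlap function is therefore

$$
C_i\,\big(1+O(\sqrt c)\big)\prod_{\gamma\in\Gamma_0}T_{i\gamma}(\bar\gamma),
$$

where $C_i\ne0$ is a constant of modulus $O(\sqrt c)$. The implied constants do not depend on $J$. We make $C_i$ positive by changing the phase of the weight. For large $J$, this function is an $\eta$-signal of $g_i$. ∎

The next lemma uses the familiar Gaussian limit of many slightly rotated qubits [13].

**Lemma 5.** Let $g\in C(X)$ satisfy $\operatorname{Re}g\le0$, and let $\epsilon>0$. There are $G\in C(X)$ and $\eta>0$ with the following property. For every $\eta$-signal $b:X\to\mathbb D$ of $G$, there are a qubit state $|v\rangle$ and an integer $N\ge1$ such that

$$
\langle f(b)|v\rangle^N=e^{g+\zeta},\qquad \zeta\in C(X),\quad\|\zeta\|\le\epsilon .
$$

*Proof.* Expanding Eq. (3) near zero gives

$$
\log\langle f(b)|f(b')\rangle=-\tfrac18|b-b'|^2-\tfrac i4\operatorname{Re}(b+b')\operatorname{Im}(b-b')+O(|b|^4+|b'|^4). \tag{B2}
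$$

For a constant $T>0$, put

$$
u=\sqrt{-8\operatorname{Re}g},\qquad y=-\frac{4\operatorname{Im}g}{2T+u},\qquad \gamma=T+u+iy .
$$

Fix $T$ so large that $\|y\|^2/8\le\epsilon/2$. Since $\operatorname{Re}\gamma>0$, we may take $G=\log\gamma$.

Given $b=c\gamma e^{\zeta'}$, choose $|v\rangle=|f(cT)\rangle$ and $N=\lceil c^{-2}\rceil$. As $c$ and $\|\zeta'\|$ tend to zero, Eq. (B2) shows that $N\log\langle f(b)|v\rangle$ tends uniformly to

$$
-\tfrac18(u^2+y^2)-\tfrac i4(2T+u)\,y=g-\tfrac18y^2 .
$$

So every sufficiently small $\eta$ works. ∎

**Lemma 6.** Let $k\ge5$ and $\epsilon>0$. Let $g_0,\dots,g_m\in C(X)$ with $\operatorname{Re}g_0\le0$. Some level-$k$ family contains a function $e^{g_0+\zeta}$ with $\|\zeta\|\le\epsilon$, together with an $\epsilon$-signal of each of $g_1,\dots,g_m$.

*Proof.* We use induction on $k$. By Lemma 4 or the induction hypothesis, one level-$(k-1)$ family can supply $\eta$-signals of any finite list of functions, for any $\eta>0$.

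Take $G$ from Lemma 5 for $g_0$ and the tolerance $\epsilon/2$. For small $\eta$, take an $\eta$-signal $b_0$ of $G$, and $\eta$-signals $b_i=c_i\exp(\bar g_i-\bar g_0+\zeta_i)$ for $1\le i\le m$. Let $N$ and $|v\rangle$ be given by Lemma 5. Let layer $k-1$ consist of $N$ copies of $|f(b_0)\rangle$ and one copy of each other $|f(b_i)\rangle$.

Use the weight $|v\rangle$ on the first $N$ qubits and $|+\rangle$ on the others. By Eq. (B1), the overlap function is $e^{g_0+\zeta}(1+O(\eta^2))$ with $\|\zeta\|\le\epsilon/2$. Now replace $|+\rangle$ by $-|-\rangle$ on the qubit $|f(b_i)\rangle$. The overlap function becomes

$$
\tfrac12c_i\exp\big(g_i+\zeta+\bar\zeta_i\big)\big(1+O(\eta^2)\big).
$$

The implied constants depend only on $g_0,\dots,g_m$, so small $\eta$ proves the lemma. ∎

*Proof of Theorem 2.* (1) For $0<r<1$, take $\theta$ from Lemma 1(3). The function $\max\{|a|,r\}\,e^{i\theta}$ is within $2r$ of $a$. It equals $e^{g_0}$ with $\operatorname{Re}g_0\le0$, so Lemma 6 approximates it at every depth $K\ge5$.

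(2) By (1), we may assume $\rho_0=\rho(a)>0$. Take $M_0,v,\beta,\chi$ from Lemma 2(2). It suffices to approximate $\tau a$ for each $\tau\in(0,1)$. After renaming, we may thus assume $\rho(a)<\rho_0$ and $\|a\|\le M_0$.

Choose $r$ with $\rho(a)<r<\rho_0$, and take $\theta$ from Lemma 1(3). The function $a_1=ae^{-i\theta}$ takes its values in the star-shaped set

$$
L_r=\{|t|\le r\}\cup[0,M_0].
$$

By Eq. (A1),

$$
a=h_v(\beta\circ a_1)\,e^{g},\qquad g=i(\theta+\chi\circ a_1). \tag{B3}
$$

For small $\epsilon>0$, the map $\beta_\epsilon=(1-\epsilon)\beta+\epsilon$ sends $L_r$ into $\mathbb D\setminus\{0\}$. Indeed, $\beta$ is bounded away from zero on $\{|t|\le r\}$, and $\operatorname{Re}\beta_\epsilon=\epsilon$ on $[0,M_0]$. So $\beta_\epsilon$ has a logarithm on $L_r$, and $\beta_\epsilon\circ a_1=e^{g_0}$ with $\operatorname{Re}g_0\le0$.

Apply Lemma 5 to $g$ to obtain $G$. Since $K-1\ge5$, Lemma 6 gives one level-$(K-1)$ family containing a function $b$ arbitrarily close to $e^{g_0}$ and a signal $b'$ of $G$ with the tolerance required by Lemma 5. Let $N$ and $|v'\rangle$ be given by Lemma 5 for $b'$.

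Let layer $K-1$ consist of $|f(b)\rangle$ and $N$ copies of $|f(b')\rangle$, and use the output weight $|v\rangle|v'\rangle^{\otimes N}$. The overlap function of the output neuron is $h_v(b)\,e^{g+\zeta}$, with $\|\zeta\|$ as small as we wish. Since $h_v$ is uniformly continuous, this tends to the right side of Eq. (B3) as all the tolerances tend to zero.

(3) Let $a'\in\mathcal N_K$ and $d=\|a-a'\|$. Then $\|a'\|\ge(\|a\|-d)_+$, and $\rho(a')\ge(\rho(a)-d)_+$ by Lemma 1(1). Theorem 1 gives $d\ge\delta(a)$.

Conversely, let $\delta=\delta(a)$ and $\tilde a=a\,(1-\delta/|a|)_+$, with $\tilde a=0$ at the zeros of $a$. This function is continuous and within $\delta$ of $a$. It has the same phase as $a$ on $\{|\tilde a|\ge r\}=\{|a|\ge r+\delta\}$ for every $r>0$. Hence

$$
\|\tilde a\|=(\|a\|-\delta)_+,\qquad \rho(\tilde a)\le(\rho(a)-\delta)_+ .
$$

If $\rho(a)-\delta\le1/\sqrt{10}$, part (2) applies to $\tilde a$. ∎

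*Proof of Corollary 2.* The first statement implies the third by Theorem 1. If the third holds and $\|a\|^2\ge4/5$, then $\rho(a)^2\le1/10$, so Theorem 2(2) gives the second. The second implies the first. ∎

*Proof of Corollary 3.* (1) If the condition holds, apply it to $a/|a|$ on $\{|a|\ge r\}$. Every target then has $\rho(a)=0$, and Theorem 2(1) applies. If it fails, extend a circle-valued map without a logarithm to a map $X\to\mathbb D$ by the Tietze theorem. This target has vortex radius one, so Theorem 1 excludes it.

(2) Write $a=|a|e^{i\theta}$ with $\theta$ bounded and measurable. By Lusin's theorem, $|a|$ and $\theta$ can be approximated in measure by continuous functions with values in $[0,1]$ and $\mathbb R$. The resulting targets have vortex radius zero. The claim follows from Theorem 2(1), since $f$ is bounded and uniformly continuous. ∎

## APPENDIX C: THE PROOFS OF THEOREMS 3 AND 4

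*Proof of Theorem 3.* Write $|Z(x)\rangle=\bigotimes_j|F(b_j(x))\rangle$, and choose $x_0$ with $|a(x_0)|=M$. Suppose that some $r\in(0,M]$ satisfies

$$
rM-\sqrt{(1-r^2)(1-M^2)}>\mu(F). \tag{C1}
$$

Split both vectors into their components along $|w\rangle$ and orthogonal to it. On $\{|a|\ge r\}$ this gives

$$
\langle Z(x)|Z(x_0)\rangle=a(x)\overline{a(x_0)}+E(x),\qquad |E(x)|\le\sqrt{(1-r^2)(1-M^2)} .
$$

By Eq. (C1), the left side has modulus greater than $\mu(F)$ on this set. It is the product of the factors $\langle F(b_j(x))|F(b_j(x_0))\rangle$, each of modulus at most one. So every factor has modulus greater than $\mu(F)$, and by the definition of $\mu(F)$ it avoids $(-\infty,0]$. The principal logarithm of each factor is then continuous. Hence $\langle Z(x)|Z(x_0)\rangle$ has a logarithm on $\{|a|\ge r\}$.

Equation (C1) also gives $|E(x)|<|a(x)\overline{a(x_0)}|$. The quotient of $\langle Z(x)|Z(x_0)\rangle$ by $a(x)\overline{a(x_0)}$ thus lies in the open disk of radius one about $1$, and it has a logarithm too. Therefore $a$ has a logarithm on $\{|a|\ge r\}$, and $\rho\le r$.

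If the first inequality of Eq. (6) failed, then $\rho>0$ and Eq. (C1) would hold for some $r$ slightly smaller than $\rho$. This is a contradiction. The left side of that inequality increases with $M$, and $M\ge\rho$, so $2\rho^2-1\le\mu(F)$.

For $\mu(F)=0$, squaring gives $\rho^2M^2\le(1-\rho^2)(1-M^2)$, which is $M^2+\rho^2\le1$. ∎

*Verification of the example.* The overlap function of the output neuron is $a=\sqrt3\,Q(b)P(b)^2$ with $b=\langle x|w\rangle$. In Lemma 2(2), take $\rho_0=1/2$, so that $\varphi_0=0$ and $h_v=iQ$. Along the curve $b=\beta(e^{it}/2)$, the function $Q$ has modulus $1/2$ and winds once. The function $P$ has modulus $\sqrt3/2$ there, and its real part is positive by Eq. (3), so it does not wind. Lift the curve to $X$ by Eq. (A4). Lemma 1(4) gives $\rho(a)\ge3\sqrt3/8$. ∎

*Proof of Theorem 4.* Given a target $a$, put $b=(1+a)/2$. This function takes values in $\mathbb D$ and has nonnegative real part, so $\rho(b)=0$. By Theorem 2(1), it is a uniform limit of overlap functions $b'$ in the fifth layer. Let that layer be the single qubit $|F_0(b')\rangle$, and use the output weight $|0\rangle$. The overlap function of the output neuron is $\langle F_0(b')|0\rangle=\psi(b')$, which tends uniformly to $\psi(b)=a$. ∎
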